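# Randomized dynamic partitions of bounded size for multi-step prediction of stationary time series

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic partitioning scheme assigns a cell to every time point, fits a Markov chain to the one-step transitions between cells, and predicts by iterating this chain. The cell process is in general not Markov, so errors can build up with the horizon. We show that a recursive partition, driven by the data and by auxiliary random numbers, removes this defect with a number of cells that does not depend on the process.

For every stationary ergodic series and every target function bounded by one, the iterated predictor can be brought within $\varepsilon$ of the direct predictor in $L^2$. This holds simultaneously for all averages over horizons $m,\dots,m+\ell-1$ with $\ell\ge\delta m$, and a cell takes a number of bits polynomial in $1/\varepsilon$ and $1/\delta$. For functions of reversible Markov chains with nonnegative spectrum, no averaging is needed. If such a chain is observed directly, $\varepsilon^{-2}$ bits are, up to logarithmic factors, sufficient and in the worst case necessary. A bounded number of cells computed from a bounded number of recent observations cannot achieve this, even for Gaussian autoregressions of order one.

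*Key words and phrases.* Direct and iterated prediction, Markov state model, Misspecification, Quantization, Regularity lemma, Variable length Markov chain.

## 1 Introduction

We study whether a finite Markov chain, fitted in the ordinary way to a partitioned time series, can predict that series on all time scales at once.

The question comes from Bühlmann (1999). He observed that the cells of a partition form a stochastic process, and modelled it by a quantized variable length Markov chain (QVLMC), building on Rissanen (1983) and Bühlmann & Wyner (1999). Two benefits were expected: relief from the curse of dimensionality, and multi-step prediction by iterating one fitted model. He proved that QVLMC's are weakly dense among stationary processes, with no bound on their size. His inference assumes a correct quantizer, one that makes the quantized series exactly Markov, and he notes that this assumption is hypothetical.

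Without that assumption there is a classical difficulty. Iterating a misspecified one-step model can be much worse than a direct regression for each horizon, cf. Cox (1961) or Marcellino, Stock & Watson (2006).

The closest earlier results concern Markov state models in molecular dynamics. For reversible processes, Sarich, Noé & Schütte (2010) bound the error of the iterated chain uniformly in the number of steps. Their bound is small when the dominant eigenfunctions are nearly constant on cells and the chain is fitted at a lag at which the remaining spectrum has died out. Fornace & Lindsey (2025) control compressions of reversible chains through a low-rank approximation error. States that retain some history are used by Schütte et al. (2011), Suárez, Adelman & Zuckerman (2016) and Aristoff, Johnson & Perez (2023), for metastable dynamics or passage times between given sets. Without reversibility, Andrieux (2012) gives finite-time bounds.

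A second line of work asks how much memory prediction needs. Sharan et al. (2018) and Park & Tu (2026) bound the loss from a short context by information quantities of the process. Feng & Meng (2026) obtain a horizon-free memory bound for a known finite hidden Markov model with positive transitions. That bound depends on the model, and the predictions are direct.

Our bounds involve no spectral gap, mixing rate, smoothness or dimension. For bounded targets and error measured in $L^2$, we prove the following.

1. Every stationary ergodic series has a randomized dynamic partition whose iterated predictors match the direct ones for all averages over horizon windows of relative width at least $\delta$. Its size depends only on $\delta$ and the accuracy (Theorem 2.1).
2. For functions of reversible chains with nonnegative spectrum, this holds at every single horizon. When the chain itself is observed, we determine the worst-case number of bits up to logarithmic factors (Theorems 2.2 and 3.1).
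3. Cell processes of bounded size and bounded order have no such property (Theorem 3.2).

Section 2 introduces the partitions and states the positive results. Section 3 gives lower bounds, section 4 treats selection of the partition from data, and section 5 concludes. The Appendix contains the proofs. The letter $c$ denotes positive absolute constants, and $\|\cdot\|$ is the $L^2$ norm.

## 2 Dynamic partitions and their Markov models

Let $(S_t)_{t\in\mathbb Z}$ be a stationary ergodic Markov chain on a standard Borel space, with transition operator $P$. We observe a fixed function $Y_t\in\mathbb R^d$ of $S_t$. Every stationary ergodic series has this form, with $S_t=(Y_t,Y_{t-1},\dots)$. Targets are bounded functions $g(S_t)$, typically functions of $Y_t$.

### 2.1 Iterated and direct predictors

**Definition 2.1** *Let $(L_t)$ be i.i.d. and independent of $(S_t)$. A dynamic partition with $J$ cells is a process with at most $J$ values which satisfies*

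$$V_t=\Phi(V_{t-1},Y_t,L_t)$$

*for a measurable map $\Phi$, and is a fixed function of $(Y_t,L_t,Y_{t-1},L_{t-1},\dots)$.*

Without the variables $L_t$, this is the state recursion of a finite-state quantizer, cf. Gersho & Gray (1992). The Markov model of the partition consists of

$$\Pi(v,v')=\mathbb P[V_1=v'\mid V_0=v],\qquad Bg(v)=\mathbb E[g(S_1)\mid V_0=v], \tag{2.1}$$

defined on cells of positive probability. These are the limits of transition frequencies and cell averages. Once the partition is fixed, nothing is left to tune.

The *iterated predictor* of $g(S_m)$ is $\Pi^{m-1}Bg(V_0)$. The *direct predictor* is $\mathbb E[g(S_m)\mid V_{-1},Y_0]$. In mean square, the latter is at least as good as every function of $(V_0,Y_0)$. If $S_t=Y_t$, it is optimal given the whole past.

A *window* is a set $M=\{m,\dots,m+\ell-1\}$ with $m,\ell\ge1$. It is a *$\delta$-window* if $\ell\ge\delta m$. For $\delta\le1$, these include all cumulative windows $\{1,\dots,\ell\}$ and all single horizons $m\le1/\delta$. Put

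$$M(z)=\frac1{|M|}\sum_{t\in M}z^{t-1},\qquad \bar g_M=\frac1{|M|}\sum_{t\in M}g(S_t),$$

$$\operatorname{err}_M(g)=\big\|M(\Pi)Bg(V_0)-\mathbb E[\bar g_M\mid V_{-1},Y_0]\big\|. \tag{2.2}$$

The square of (2.2) is the excess mean squared error of the iterated over the direct predictor of $\bar g_M$.

The Markov model also generates a series. Given the past, draw $S_t$ from its true conditional law given $V_{t-1}$, draw $L_t$ independently, and apply $\Phi$. We write $\mathbb P^*$ for the stationary law of this process. Under $\mathbb P^*$, the cell process is Markov with matrix $\Pi$, and $(V_{t-1},S_t,L_t)$ has the same distribution as under $\mathbb P$.

### 2.2 Stack partitions

Fix an integer $b\ge2$ and put $\theta_k=b^{-k}$. Let $\mathcal L$ be a finite set of nonnegative integers, called levels, with $0\in\mathcal L$. The variables $L_t$ take values in $\mathcal L$, with

$$\mathbb P[L_t\ge k]=\theta_k\qquad(k\in\mathcal L).$$

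Every level $k$ has a finite alphabet $\mathcal X_k$.

**Definition 2.2** *A stack is a set of entries $(k,x)$, $x\in\mathcal X_k$, with distinct levels. A stack partition obtains $V_t$ from the stack $V_{t-1}$ by deleting all entries of level at most $L_t$ and adding the entry*

$$\big(L_t,\;q_{L_t}(V_{t-1},Y_t)\big).$$

*Each quantizer $q_k(v,\cdot)$ is constant on each of finitely many dyadic cubes and on the complement of their union. We require that the starting value is forgotten once the largest level has occurred a fixed number of times.*

The last requirement gives a unique stationary solution, which is a dynamic partition. We take its size to be $J=\prod_k(1+|\mathcal X_k|)$. Up to relabelling, there are countably many stack partitions.

**Example 2.1** Let $V_{t-1}=\{(0,x),(3,x'),(7,x'')\}$. If $L_t=0$, only $x$ is replaced. If $L_t=3$, the entry of level 0 disappears and $x'$ is replaced. The symbol $x''$ survives for $b^7$ steps on average.

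A stack is thus a context of variable length whose symbols were recorded at widely spaced random times. The retention rule resembles priority sampling in data streams (Babcock, Datar & Motwani, 2002).

### 2.3 Range of stack partitions

From now on $\varepsilon,\delta\in(0,1/2]$, and $\mathcal G$ is a set of $N$ target functions bounded in absolute value by one.

**Theorem 2.1** *For every stationary ergodic process and every $\mathcal G$, there is a stack partition with $\log J\le(N/(\varepsilon\delta))^c$ such that*

$$\operatorname{err}_M(g)\le\varepsilon\quad\text{for all }g\in\mathcal G\text{ and all $\delta$-windows }M.$$

Since $d$ does not enter, $Y_t$ may be replaced by the vector of the last $p$ observations. One iterated chain then competes with all direct regressions on $p$ lags, with the same bound on $J$ for every $p$.

Single horizons need an assumption, known in operator theory as Ritt's condition.

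**(A)** For some $K\ge1$, the $L^2$ operator norm of $P^m(I-P)$ is at most $K/m$ for all $m\ge1$.

By the spectral theorem, (A) holds with $K=1$ if $(S_t)$ is reversible with nonnegative spectrum. Examples are regularly sampled reversible diffusions, lazy reversible chains, and hidden Markov models driven by these. The mixing may be arbitrarily slow.

**Theorem 2.2**

*(i) Under (A), there is a stack partition with $\log J\le(NK/\varepsilon)^c$ such that*

$$\sup_{m\ge1}\big\|\Pi^{m-1}Bg(V_0)-\mathbb E[g(S_m)\mid V_{-1},Y_0]\big\|\le\varepsilon\quad\text{for all }g\in\mathcal G.$$

*(ii) If $N=1$ and $Y_t=S_t$ is reversible with nonnegative spectrum, one can take*

$$\log J\le c\,\varepsilon^{-2}\log^3(1/\varepsilon).$$

The model can also be made to reproduce joint predictive distributions.

**Corollary 2.1** *Let $g_1,\dots,g_r$ be functions on $\mathbb R^d$ bounded by one. There is a stack partition with $\log J\le(r/(\varepsilon\delta))^{cr}$ such that*

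$$\Big\|\mathbb E^*\Big[\prod_{k=1}^rg_k(Y_{t_k})\,\Big|\,V_0\Big]-\mathbb E\Big[\prod_{k=1}^rg_k(Y_{t_k})\,\Big|\,V_{-1},Y_0\Big]\Big\|\le\varepsilon$$

*whenever $t_1,t_2-t_1,\dots,t_r-t_{r-1}$ are drawn independently and uniformly from arbitrary $\delta$-windows. The expectations include these draws. Under (A), there is a stack partition with $\log J\le(rK/\varepsilon)^{cr}$ for which the bound holds for all deterministic $0<t_1<\dots<t_r$.*

### 2.4 Interpretation

Three facts underlie these results.

First, the averages of a bounded stationary series change appreciably on only $O(\varepsilon^{-2})$ time scales. This is a jump inequality of the kind studied by Jones, Ostrovskii & Rosenblatt (1996). Levels are needed only near those scales.

Second, the random replacement of entries makes the one-step fit exact over a geometric lag of mean $b^k$, for every level $k$ at once (Lemma A.1). Related flux identities underlie history-augmented estimates of passage times (Suárez et al., 2016), and geometric mixtures of lags are familiar from temporal difference learning (Sutton, 1988). We pass from this identity to fixed horizons by perturbed test functions, cf. Ethier & Kurtz (1986).

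Third, the quantizers are refined until deleting entries loses almost no information about the relevant targets. This takes boundedly many refinements, by the energy increment argument of regularity lemmas, cf. Frieze & Kannan (1999).

For single horizons, one must also prevent the errors from many short scales from adding up. We insert levels with a one-letter alphabet, which make the fitted chain forget those scales.

## 3 Limits of partitioning schemes

### 3.1 The number of cells

The exponent in Theorem 2.2(ii) is optimal, even if each horizon may use its own function of the cell.

**Theorem 3.1** *For every $\varepsilon\le1/128$ there are a finite ergodic reversible chain $(Y_t)$ with nonnegative spectrum and a function $|g|\le1$ with the following property. If a random variable $V_0$ takes at most $J$ values, and functions $u_m$ satisfy $\|u_m(V_0)-P^mg(Y_0)\|\le\varepsilon$ for all $m\ge1$, then $\log J\ge c\,\varepsilon^{-2}$.*

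For this class, then, requiring all predictions to come from one fitted transition matrix increases the worst-case number of bits by at most logarithmic factors.

### 3.2 Partitions of bounded order

Formula (2.1) makes sense for any stationary cell process, recursive or not.

**Theorem 3.2** *Let $(Y_t)$ be the Gaussian AR(1) process with standard normal marginal and lag-one correlation $e^{-1/\tau}$, $\tau\in\mathbb N$. Let $g=\operatorname{sign}$ and $M=\{1,\dots,\tau\}$. Let $V_t$ be a fixed measurable function of $(Y_s,L_s)_{t-p<s\le t}$ with at most $J$ values. If*

$$\big\|M(\Pi)\beta(V_0)-\mathbb E[\bar g_M\mid Y_0]\big\|\le1/40$$

*for some function $|\beta|\le1$, then $pJ^2\ge c\tau$.*

This covers a full Markov chain of order $p$ on any quantization of the data. It also covers every QVLMC in which the context and the next symbol determine the next context. The size or order of such a scheme must diverge as the coefficient approaches one. In contrast, Theorem 2.2(ii) gives one bound on $J$ for all $\tau$.

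### 3.3 Averaging and randomization

Neither feature of Theorem 2.1 can be dropped in general.

**Proposition 3.1**

*(i) Let $Y_t=Y_0+t\alpha \pmod 1$, with $\alpha$ irrational and $Y_0$ uniform, and let $g(y)=\cos2\pi y$. Every dynamic partition has $\sup_m\operatorname{err}_{\{m\}}(g)\ge1/\sqrt2$.*

*(ii) For every $J$ there are a $\pm1$-valued hidden Markov process and a cumulative window $M$ such that, for $g(y)=y$, every dynamic partition with $J$ cells and constant $L_t$ has $\operatorname{err}_M(g)\ge1/8$.*

When densities exist, however, the data can supply the random numbers.

**Proposition 3.2** *Suppose that the finite-dimensional distributions of $(Y_t)$ have Lebesgue densities and that the targets are functions of $Y_t$. Then the conclusion of Theorem 2.1 holds for a dynamic partition of the form $V_t=\Phi(V_{t-1},Y_t)$.*

## 4 Fitting and model selection

The partition in Theorem 2.1 depends on the unknown law. We now choose it from data. Fix a target $g(Y_t)$ with $|g|\le1$. As a benchmark, fix any finite quantizer $q$ and put $X_t=q(Y_t)$. No Markov property of $(X_t)$ is assumed. For a stack partition define

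$$\Delta_M=\big\|M(\Pi)Bg(V_0)-\mathbb E[\bar g_M\mid V_0,X_0]\big\|.$$

Enumerate as $\Phi_1,\Phi_2,\dots$ the stack partitions that obey the size bound of Theorem 2.1 with $N=1$.

**Step 1** For $k\le n$, run $\Phi_k$ on $Y_1,\dots,Y_n$ from an arbitrary stack, using a simulated sequence of levels drawn once for each $k$.

**Step 2** Arrange $(V_t,X_t,g(Y_t))_{t\le n}$ on a circle. A uniform starting point turns this into a stationary process. Compute its $\hat\Pi$, $\hat Bg$ and $\hat\Delta_M$.

**Step 3** Select the first $\Phi_k$ with $\hat\Delta_M\le2\varepsilon$ for all $\delta$-windows $M\subset\{1,\dots,n\}$. If there is none, select $\Phi_1$.

**Theorem 4.1** *For every stationary ergodic series, almost surely,*

$$\limsup_{n\to\infty}\ \sup_M\big\|M(\hat\Pi)\hat Bg(V_0)-\mathbb E[\bar g_M\mid V_0,X_0]\big\|\le2\varepsilon .$$

*The supremum is over all $\delta$-windows. The norm refers to an independent copy of the series and the levels, run through the selected partition.*

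Hence, uniformly over $\delta$-windows, the estimated iterated predictor has mean squared error at most $4\varepsilon^2+o(1)$ above that of the best direct predictor based on $X_0$.

## 5 Conclusions

Iterated prediction from a partition does not require a correct quantizer. For bounded targets averaged over $\delta$-windows, a randomized dynamic partition of bounded size works for every stationary ergodic series. Under (A) it works at every horizon. The recursion is essential, since no fixed amount of recent history gives the same guarantee.

These are structural results, and the constants are far too large for the construction to be used as it stands. The errors are absolute, so nothing is claimed about relative accuracy for rare events. Theorem 4.1 has no rate. The best exponent in Theorem 2.1 remains open.

## Appendix

All functions of $S_t$ below are bounded. Functions of a cell are evaluated at $V_0$ unless indicated otherwise. Put

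$$Cf=\mathbb E[f(S_0)\mid V_{-1},Y_0],\qquad D_m=\Pi^{m-1}B-CP^m,$$

and let $D_M$ be the average of $D_m$ over $M$. Then $\operatorname{err}_M(f)=\|D_Mf\|\le2\|f\|$, because $P,\Pi,B,C$ are contractions.

The level $L_0$ is independent of $((S_t),V_{-1})$. Hence $Cf$ and $CPf$ are independent of $L_0$, and they are the conditional expectations of $f(S_0)$ and $f(S_1)$ given $(V_{-1},Y_0,L_0)$. These three variables determine $V_0$, so $Bf=\mathbb E[CPf\mid V_0]$.

For $j\ge0$ define the Markov operators

$$R_j=\theta_j\sum_{t\ge0}(1-\theta_j)^tP^t,\qquad Q_j=PR_j .$$

From $R_j=\theta_jI+(1-\theta_j)Q_j$ we obtain

$$I-R_j=(1-\theta_j)(I-Q_j),\qquad (I-P)R_j=\theta_j(I-Q_j). \tag{A.1}$$

### Two lemmas for an arbitrary stack partition

Fix $i\in\mathcal L$ and write $\theta,R,Q$ for $\theta_i,R_i,Q_i$. Call $t$ a *refresh time* if $L_t\ge i$. Let $W_t$ consist of the entries of $V_t$ of level at least $i$. It equals $V_s$ for the last refresh time $s\le t$. With $T$ the first refresh time after 0, put

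$$Hf(v)=\mathbb E^*[f(S_T)\mid V_0=v],\qquad |f|_i^2=\mathbb E\big[(Cf-\mathbb E[Cf\mid V_0])^2\,\big|\,L_0\ge i\big].$$

Since $L_0$ is the lowest level in $V_0$, it is a function of $V_0$. Thus $|\cdot|_i$ is a seminorm bounded by $\|\cdot\|$. The same is true if we condition on $L_0=k$ instead.

**Lemma A.1**

*(i) $W_0$ has the law of $V_0$ given $L_0\ge i$. On $\{L_0\ge i\}$ we have $Hf(V_0)=\mathbb E[Qf(S_0)\mid V_0]$. Moreover, $Hf(W_0)=\mathbb E[f(S_1)\mid W_0]$.*

*(ii) $\|(\Pi-I)Hf-\theta B(Q-I)f\|\le\theta|Qf|_i$.*

*Proof.* Let $\varphi$ be a function of the cell. Sum over the values of $T$ and shift time so that $T$ becomes 1. Under both $\mathbb P$ and $\mathbb P^*$, stationarity gives

$$\mathbb E[\varphi(V_0)f(S_T);L_0\ge i]=\mathbb E[\varphi(W_0)f(S_1);L_1\ge i]=\theta\,\mathbb E[\varphi(W_0)f(S_1)].$$

The right side is the same under both laws. On the left, $f(S_T)$ may be replaced by $Qf(S_0)$ under $\mathbb P$, and by $Hf(V_0)$ under $\mathbb P^*$. This gives the second assertion of (i). Taking $f=1$ gives the first, and the third follows from the first and the display.

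Conditioning on the first step gives

$$Hf(V_{-1})=\mathbb E\big[f(S_0)1_{[L_0\ge i]}+Hf(V_0)1_{[L_0<i]}\mid V_{-1}\big].$$

Therefore

$$(\Pi-I)Hf(V_{-1})=\theta\,\mathbb E[Hf(V_0)-f(S_0)\mid V_{-1},L_0\ge i].$$

Replacing $Hf(V_0)$ by $CQf$ turns the right side into $\theta B(Q-I)f(V_{-1})$. By (i) and the independence of $V_{-1}$ and $L_0$, this changes it by at most $\theta|Qf|_i$ in norm. ∎

We have $R^{-1}=I+\theta^{-1}(1-\theta)(I-P)$. Put $\Lambda=HR^{-1}$. By (A.1) and Lemma A.1(ii),

$$\|(\Pi-I)\Lambda u-B(P-I)u\|\le\theta|Pu|_i. \tag{A.2}$$

**Lemma A.2** *If $\|w\|\le\alpha$ and $\|R^{-1}w-w\|\le\kappa\alpha$ with $0\le\kappa\le1$, then*

$$\|\Lambda w-Bw\|\le\|\Lambda w-CPw\|\le7\alpha\sqrt\kappa+3|Pw|_i .$$

*Proof.* The first inequality follows by conditioning on $V_0$. For the second, let $f=R^{-1}w$ and $z=Hf(W_0)$. Since $Qf=Pw$, Lemma A.1(i) and Pythagoras' theorem give

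$$z=\mathbb E[CPf\mid W_0],\qquad \|z\|^2=\|CPw\|^2-|Pw|_i^2 .$$

Consequently,

$$\gamma^2:=\|CPf-z\|^2=\|CPf\|^2-\|CPw\|^2+|Pw|_i^2\le3\kappa\alpha^2+|Pw|_i^2 .$$

The function $e(V_0)=Bf(V_0)-z$ has norm at most $\gamma$. Since $W_t=W_0$ for $0\le t<T$,

$$\Lambda w-z=\theta\sum_{t\ge0}\mathbb E^*[e(V_t)1_{[T>t]}\mid V_0].$$

By the conditional Cauchy–Schwarz inequality and stationarity, the $t$-th expectation has norm at most $(1-\theta)^{t/2}\gamma$. Hence

$$\|\Lambda w-z\|\le\frac{\theta\gamma}{1-\sqrt{1-\theta}}\le2\gamma .$$

It follows that $\|\Lambda w-CPw\|\le3\gamma+\kappa\alpha$, which implies the claim. ∎

### Construction of the partition

The integer $b$ is chosen later. Put $\eta=b^{-12}$. For $g\in\mathcal G$ let $G_j=R_j^2g$. Then $G_0=g$, and $G_j\to G_\infty:=\mathbb Eg(S_0)$ in $L^2$ by the mean ergodic theorem.

**Step 1. Choice of scales.** Let $\nu$ be the spectral measure of the uncentred sequence $g(S_t)$. Its mass is at most one. For a power series $\psi$ with summable coefficients, conditioning on $S_0$ gives

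$$\|\psi(P)g\|^2\le\int|\psi(e^{\mathrm i\omega})|^2\,d\nu(\omega).$$

The symbol of $R_j^2$ is $(1+x\zeta)^{-2}$, with $x=b^j-1$ and $\zeta=1-e^{\mathrm i\omega}$. Since $\operatorname{Re}\zeta\ge0$, its total variation in $x\ge0$ is at most $2\int_0^\infty(1+s^2)^{-3/2}ds=2$. Thus, for every increasing sequence $(j_k)$,

$$\sum_k\|G_{j_{k+1}}-G_{j_k}\|^2\le4 .$$

Starting from 0, divide the nonnegative integers successively into maximal blocks $[a,a']$ such that

$$\|G_j-G_a\|\le\varepsilon\quad\text{for all }j\in[a,a']\text{ and }g\in\mathcal G. \tag{A.3}$$

There are at most $1+4N\varepsilon^{-2}$ blocks. The last has $a'=\infty$, and there (A.3) also holds for $j=\infty$.

A finite block is *long* if $a'-a\ge50$, and *short* otherwise. A scale $j$ is *active* if it lies in a short block or is a finite endpoint of any block. There are at most $cN\varepsilon^{-2}$ active scales. Let $\mathcal L$ consist of $j$ and $(j-8)^+$ for every active $j$, and of $a+25$ for every long block $[a,a']$.

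**Step 2. Functions to be recorded.** For active $j$, put

$$\mathcal F_j=\{P^tR_j^rg:\ g\in\mathcal G,\ r\in\{1,2\},\ 0\le t\le b^{j+3}\}.$$

These functions are bounded by one. By (A.1), increasing $t$ by one changes them by at most $2\theta_j$. Keeping only those $t$ that are multiples of $\lceil\eta/(2\theta_j)\rceil$ gives an $\eta$-net with at most $6Nb^{15}$ members.

For $k\in\mathcal L$, let $\mathcal E_k$ be the union of the nets for the active $j$ with $|k-j|\le24$. For a long block, $\mathcal E_{a+25}$ is empty.

**Step 3. Refinement.** We define stack partitions $V^{(0)},V^{(1)},\dots$ with the same variables $L_t$. Let $C^{(s)}$ be the operator $C$ of $V^{(s)}$. All alphabets of $V^{(0)}$ have one letter.

Given $V^{(s)}$, approximate each $C^{(s)}f$, $f\in\bigcup_k\mathcal E_k$, within $\eta$ in $L^2$ by a function $\psi_f(V^{(s)}_{-1},Y_0)$. We take $\psi_f$ to be a dyadic step function of its second argument, with values in $\eta\mathbb Z\cap[-1,1]$. When $L_t=k$, the partition $V^{(s+1)}$ records the symbol that $V^{(s)}$ records, followed by

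$$\big(\psi_f(V^{(s)}_{t-1},Y_t)\big)_{f\in\mathcal E_k}.$$

Deleting the added components recovers $V^{(s)}_t$ from $V_t^{(s+1)}$, so this is a recursion of the required form. It forgets its starting value at the first occurrence of the largest level after $V^{(s)}$ has done so.

Let $n_0=|\bigcup_k\mathcal E_k|$. Each sequence $(C^{(s)}f)_s$ is a martingale bounded by one, so

$$\sum_s\sum_f\|C^{(s+1)}f-C^{(s)}f\|^2\le n_0 .$$

For some $s<n_0/\eta^2$, all the increments therefore have norm at most $\eta$. We take $V=V^{(s+1)}$. Its size satisfies

$$\log J\le\sum_{k\in\mathcal L}\big(\log2+(s+1)|\mathcal E_k|\log(3/\eta)\big)\le(Nb/\varepsilon)^c. \tag{A.4}$$

Given $L_0=k$, the cell $V_0$ determines $Cf$ within $2\eta$ in $L^2$ for $f\in\mathcal E_k$. It therefore does so within $3\eta$ for $f\in\mathcal F_j$, provided $|k-j|\le24$. If $i\in\mathcal L$ and $i\le j$, the levels above $j+24$ have conditional probability at most $b^{-25}\le\eta^2$ given $L_0\ge i$. We conclude that, for active $j$,

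$$|f|_i\le4\eta\qquad\text{for }f\in\mathcal F_j\text{ and }i\in\{j,(j-8)^+\}. \tag{A.5}$$

**Lemma A.3** *Let $j$ be active.*

*(i) $\|D_mG_j\|\le c/b$ for $1\le m\le b^{j+3}$.*

*(ii) For every window $M$ of length $\ell$,*

$$\|M(P)(g-G_j)\|\le4b^j/\ell,\qquad \|M(\Pi)B(g-G_j)\|\le4b^j/\ell+8\eta .$$

*Proof.* (i) We work at level $i=(j-8)^+$. Put $u_t=P^tG_j$, $w_t=(P-I)u_t$ and $\lambda=2\theta_j$. By (A.1),

$$\|u_t\|\le1,\qquad\|w_t\|\le\lambda,\qquad\|(I-P)w_t\|\le\lambda^2,$$

and $w_t=\theta_j(P^{t+1}R_j^2g-P^tR_jg)$. By (A.5), $|Pu_t|_i\le4\eta$ for $t\le m-1$, and $|Pw_t|_i\le4\lambda\eta$ for $t\le m-2$.

Lemma A.2 applies to $u_t$ with $\alpha=1$, and to $w_t$ with $\alpha=\lambda$. In both cases we can take

$$\kappa=(1-\theta_i)\lambda/\theta_i\le2b^{-8};$$

note that $\kappa=0$ if $i=0$. Since $\theta_i\le b^8\theta_j$, formula (A.2) now gives, for $t\le m-2$,

$$\|\Pi\Lambda u_t-\Lambda u_{t+1}\|\le\theta_i|Pu_t|_i+\|Bw_t-\Lambda w_t\|\le c\,\theta_jb^{-4}.$$

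By telescoping, $\|\Pi^{m-1}\Lambda u_0-\Lambda u_{m-1}\|\le c/b$. By Lemma A.2, replacing $\Lambda u_0$ with $BG_j$ and $\Lambda u_{m-1}$ with $CP^mG_j$ costs at most $cb^{-4}$.

(ii) Let $f=g+R_jg$, so that $|f|\le2$. By (A.1),

$$g-G_j=(1-\theta_j)(I-Q_j)f=(b^j-1)(I-P)R_jf. \tag{A.6}$$

The operator $M(P)(I-P)$ has norm at most $2/\ell$, which gives the first bound. At level $j$, Lemma A.1(ii) and (A.5) show that $B(I-Q_j)f$ is within $8\eta$ of $b^j(I-\Pi)Hf$. Since $|Hf|\le2$, the second bound follows in the same way. ∎

### Proofs for section 2

**Proof of Theorem 2.1.** Take $b=\lceil2/(\varepsilon\delta)\rceil$. For a $\delta$-window $M$ of length $\ell$, let $j=(\lfloor\log_b\ell\rfloor-1)^+$. All horizons in $M$ are at most $(1+1/\delta)\ell\le b^{j+3}$. Let $[a,a']$ be the block containing $j$, and write

$$g=(g-G_a)+(G_a-G_{a'})+G_{a'}.$$

The first term vanishes if $a=0$. Otherwise $\ell\ge b^{a+1}$, and it contributes at most $c/b$ to $\|D_Mg\|$ by Lemma A.3(ii). The second contributes at most $2\varepsilon$ by (A.3). The third contributes at most $c/b$ by Lemma A.3(i) if $a'<\infty$, and nothing if $a'=\infty$, since $G_\infty$ is constant.

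Thus $\operatorname{err}_M(g)\le c\varepsilon$. Rescaling $\varepsilon$ and using (A.4) completes the proof. ∎

**Proof of Theorem 2.2.** Take $b=\lceil c_0NK\varepsilon^{-3}\rceil$, with $c_0$ a large absolute constant. By (A) and (A.6), which holds for every $j$,

$$\|P^m(g-G_j)\|\le2Kb^j/m\qquad(j\ge0,\ m\ge1). \tag{A.7}$$

We need a corresponding decay under $\Pi$. Put

$$d_j=\sup_{m\ge b^{j+1}}\|\Pi^{m-1}B(g-G_j)\|.$$

By contraction, the supremum is attained at $m=b^{j+1}$. Clearly $d_0=0$.

*Step 1. Consecutive active scales.* Suppose that $j$ and $j+1$ are active. Apply Lemma A.3(i) to $G_j$ and $G_{j+1}$ at $m=b^{j+2}$. With (A.7), this gives

$$d_{j+1}\le d_j+c/b+\|P^m(G_j-G_{j+1})\|\le d_j+cK/b. \tag{A.8}$$

*Step 2. Long blocks.* Let $[a,a']$ be long. Put $k=a+25$, $m=b^{k+1}$ and $h=g-G_a$, so that $|h|\le2$. The alphabet of level $k$ has one letter. The next level is at least $a'-8\ge k+2$.

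Fix a cell $v$, and let $v^\circ$ be its successor when $L_1=k$. This successor does not depend on the observation. For $r\ge1$ put

$$F(r)=\mathbb E^*[h(S_r)\mid V_0=v^\circ,\ L_1,\dots,L_{r-1}<k].$$

With $H$ taken at level $k$,

$$Hh(v^\circ)=\sum_{r\ge1}\theta_k(1-\theta_k)^{r-1}F(r).$$

For $1\le r<m$, let $E_r$ be the event that $L_1,\dots,L_{m-1}\le k$ and that the last of these equal to $k$ is $L_{m-r}$. If $V_0=v$, then $V_{m-r}=v^\circ$ on $E_r$. The Markov property gives

$$\mathbb E^*[h(S_m);E_r\mid V_0=v]=\mathbb P[E_r]F(r).$$

Moreover $\mathbb P[E_r]\le\theta_k(1-\theta_k)^{r-1}$, and

$$1-\sum_{r<m}\mathbb P[E_r]\le m\,b^{-k-2}+(1-\theta_k)^{m-1}\le c/b .$$

Hence $|\Pi^{m-1}Bh(v)-Hh(v^\circ)|\le c/b$. By Lemma A.1(i), (A.6) and (A.1),

$$|Hh(v^\circ)|\le\sup|Q_kh|\le4b^{a}\theta_k=4b^{-25}.$$

So $\|\Pi^{m-1}Bh\|\le c/b$. Contraction and (A.3) now yield

$$d_{a'}\le\varepsilon+c/b, \tag{A.9}$$

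whatever the errors on earlier blocks.

*Step 3. All horizons.* Let $j$ lie in the block $[a,a']$. Go back from $a$ to the right endpoint of the last preceding long block, or to 0 if there is none. All scales on the way are active. By (A.3), (A.8) and (A.9),

$$d_j\le d_a+\varepsilon\le2\varepsilon+cNK\varepsilon^{-2}/b\le c\varepsilon .$$

For a horizon $m$, take $j=(\lfloor\log_bm\rfloor-1)^+$. Then $\|D_m(g-G_j)\|\le d_j+2K/b$, by (A.7) if $j\ge1$ and trivially if $j=0$. Further, $\|D_m(G_j-G_{a'})\|\le4\varepsilon$ and $\|D_mG_{a'}\|\le c/b$. This proves (i), after rescaling $\varepsilon$.

*Step 4. The size in (ii).* Here $K=1$ and $Cf=f(S_0)$, so one refinement suffices in the construction. It remains to replace the nets by smaller sets.

Consider $P^tR_j^rg\in\mathcal F_j$ with $t\ge1$. At the point $e^{-u}\in[0,1]$ of the spectrum, its multiplier is $e^{-tu}\rho(u)^r$, where

$$\rho(u)=\frac{\theta_j}{1-(1-\theta_j)e^{-u}}\le1 .$$

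For $u\le b^{-j-17}$, the multiplier is within $b^{-14}$ of $\rho(u)^r$. For $u\ge b^{14-j}$, it is at most $\theta_j/(e^u-1)\le b^{-14}$. Divide the remaining range into $O(\log b)$ intervals, each contained in some $[x,2x]$. On such an interval, the Taylor polynomial of $e^{-tu}$ of degree $n$ at $3x/2$ has error at most $3^{-n}$, uniformly in $t$. This is Cauchy's estimate on the disc of radius $3x/2$. Take $n=O(\log b)$.

By the spectral theorem, $\mathcal F_j$ lies within $b^{-14}$ of a subspace of dimension $D\le c\log^2b$, in which we include the two functions with $t=0$. Choose members $f_l$ of $\mathcal F_j$ whose projections on this subspace form a basis of maximal volume for the span of all the projections. By Cramer's rule, every $f\in\mathcal F_j$ is within $(D+1)b^{-14}$ of a combination $\sum_l\beta_lf_l$ with $|\beta_l|\le1$.

Record the $f_l$ with accuracy $b^{-14}$ in place of the net. At each level that records them, every $f\in\mathcal F_j$ is then determined within $(2D+1)b^{-14}\le3\eta$, if $c_0$ is large. So (A.5) still holds. There are $O(\varepsilon^{-2})$ levels, each recording $O(\log^2b)$ numbers of $O(\log b)$ bits. This proves (ii). ∎

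**Proof of Corollary 2.1.** Put $\varepsilon'=\varepsilon/(3r^2)$. We first claim that, for $|f|\le1$, the set $\{PM(P)f\}$ over all $\delta$-windows contains an $\varepsilon'$-net of size at most $(\varepsilon'\delta)^{-c}$.

Form the blocks for $f$ as in the proof of Theorem 2.1, with accuracy a small multiple of $\varepsilon'$. By (A.3) and (A.6), $M(P)f$ is within $\varepsilon'/3$ of $M(P)G_{a'}$, where either $a'=\infty$ or $M\subset[1,b^{a'+3}]$. In the latter case, moving the endpoints of $M$ by at most $t$ changes $M(P)G_{a'}$ by at most $2t\theta_{a'}$. A grid of endpoints proves the claim. Under (A), the same argument with (A.7) gives a net of size $(K/\varepsilon')^c$ for single horizons.

Let $\mathcal G_r=\{g_r\}$. Let $\mathcal G_k$ consist of the products of $g_k$ with the members of the nets of all $f\in\mathcal G_{k+1}$. Apply Theorem 2.1, or Theorem 2.2(i), to $\bigcup_k\mathcal G_k$ with accuracy $\varepsilon'$. The resulting partition has the stated size.

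Given windows $M_1,\dots,M_r$, put $f_r=g_r$ and $f_k=g_k\,PM_{k+1}(P)f_{k+1}$. Each $f_k$ is within $r\varepsilon'$ of $\mathcal G_k$, so $\|D_{M_k}f_k\|\le3r\varepsilon'$. Also put $\varphi_{r+1}=1$ and

$$\beta_k(v)=\mathbb E[g_k(Y_1)\varphi_{k+1}(V_1)\mid V_0=v],\qquad\varphi_k=M_k(\Pi)\beta_k .$$

Let $e_k=\|\varphi_k-CPM_k(P)f_k\|$ and $e_{r+1}=0$. The quantity to be bounded is $e_1$. Since $g_k$ is a function of the observation, $\|\beta_k-Bf_k\|\le e_{k+1}$. Hence $e_k\le e_{k+1}+3r\varepsilon'$, and $e_1\le\varepsilon$. ∎

### Proofs for sections 3 and 4

**Proof of Theorem 3.1.** Let $n=\lfloor(128\varepsilon)^{-2}\rfloor$ and $a=1/(4\sqrt n)$. Let $Y_0=(\xi_1,\dots,\xi_n)$ be uniform on $\{-1,1\}^n$. At each step, independently for each $k$, redraw coordinate $k$ with probability $\gamma^{2(n-k)+1}$. This chain is reversible with nonnegative spectrum.

Put $\sigma_k=\xi_1+\dots+\xi_k$ and $g=\sin(a\sigma_n)$. If $\gamma$ is small enough, then for each $k=0,\dots,n$, the function $P^{m_k}g$ with $m_k=\lceil\gamma^{-2(n-k)}\rceil$ is within $\varepsilon$ of

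$$Z_k=\mathbb E[g\mid\xi_1,\dots,\xi_k]=(\cos a)^{n-k}\sin(a\sigma_k).$$

We have

$$Z_k-Z_{k-1}=(\cos a)^{n-k}\sin(a)\cos(a\sigma_{k-1})\,\xi_k .$$

With probability at least $15/16$, $|a\sigma_{k-1}|\le1$, and then the coefficient of $\xi_k$ is at least $a/2$. The difference $u_{m_k}(V_0)-u_{m_{k-1}}(V_0)$ is within $4\varepsilon$ of $Z_k-Z_{k-1}$ in $L^2$. Its sign therefore equals $\xi_k$, except with probability at most $1/16+(8\varepsilon/a)^2\le1/8$.

By independence of the $\xi_k$ and Fano's inequality, $\log J\ge\sum_kI(V_0;\xi_k)\ge cn$, where $I$ denotes mutual information. ∎

**Proof of Theorem 3.2.** We may assume $p\le\tau$. Put $u=M(\Pi)\beta$, so that $|(\Pi-I)u|\le2/\tau$, and write $U_t=u(V_t)$.

The function $\mathbb E[\bar g_M\mid Y_0=y]$ is odd. For $y\ge1$ it is at least $\mathbb P[|Y_0|\le e^{-1}]>1/4$. Since $\mathbb P[Y_0\ge1]>0.15$, Chebyshev's inequality shows that $U_0>1/8$ and $U_0<-1/8$ each have probability at least $0.1$.

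Choose $x\in(-1/8,1/8)$ at distance at least $1/(8J)$ from all values of $u$. Put $E_t=\{U_t>x\}$ and $\alpha=\mathbb P[E_0]\in[0.1,0.9]$. Then

$$(U_1-x)^+-(U_0-x)^+-1_{E_0}(U_1-U_0)=|U_1-x|\,1_{E_0\triangle E_1}.$$

The left side has expectation at most $2/\tau$. Hence $\mathbb P[E_0\triangle E_1]\le16J/\tau$.

For a lower bound we use Borell's (1985) inequality. If $(Z,Z')$ is a standard normal pair with nonnegative correlation, and $f,f'$ take values in $[0,1]$ with $\mathbb Ef(Z)=\mathbb Ef'(Z')=\alpha$, then

$$\mathbb E[f(Z)f'(Z')]\le\mathbb P[Z>z,Z'>z],\qquad\text{where }\mathbb P[Z>z]=\alpha .$$

By the Markov property, $\mathbb P[E_0\cap E_{2p-1}]=\mathbb E[f(Y_0)f'(Y_p)]$, with $f(Y_0)=\mathbb P[E_0\mid Y_0]$ and $f'(Y_p)=\mathbb P[E_{2p-1}\mid Y_p]$. Therefore

$$(2p-1)\,\mathbb P[E_0\triangle E_1]\ge\mathbb P[E_0\triangle E_{2p-1}]\ge2\,\mathbb P[Y_0>z\ge Y_p].$$

Differentiating the bivariate normal distribution function in its correlation shows that the last expression equals

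$$\frac1\pi\int_{e^{-p/\tau}}^1\frac{e^{-z^2/(1+s)}}{\sqrt{1-s^2}}\,ds\ \ge\ c\sqrt{p/\tau}.$$

Comparing the two bounds gives $pJ^2\ge c\tau$. ∎

**Proof of Proposition 3.1.** (i) For a finite stochastic matrix there is an integer $r\ge1$ such that $\Pi^{rn}$ converges. Along $m=rn+1$, the iterated predictor thus converges. The direct predictor $\cos2\pi(Y_0+m\alpha)$ has both $g(Y_0)$ and $-g(Y_0)$ as limit points, and these are at distance $\sqrt2$.

(ii) Let $(Z_t)$ be a stationary $\pm1$ chain that changes sign with probability $\gamma$. Independently for each $t$, let $Y_t=Z_t$ with probability $3/4$, and $Y_t=-Z_t$ otherwise. If $L_t$ is constant, every positive entry of $\Pi$ is at least $1/4$. Also, $\Pi$ is irreducible because $(V_t)$ is ergodic.

Such matrices with at most $J$ states form a finite union of compact sets. Since $Bg$ has mean zero, the equation $(I-\Pi)u=Bg$ has a solution bounded in terms of $J$ alone. Hence $|M(\Pi)Bg|\le1/10$ for $M=\{1,\dots,\ell\}$, with some $\ell$ depending only on $J$. The direct predictor has norm at least $\|\mathbb E[\bar g_M\mid Y_0]\|$, which tends to $1/4$ as $\gamma\to0$. ∎

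The last two proofs share a continuity argument.

**Lemma A.4** *Let $(V^n_t,\xi^n_t)$ be stationary processes with values in a fixed finite set times $[-1,1]$. Suppose that their finite-dimensional distributions converge to those of an ergodic process $(V_t,\xi_t)$. Let $u^n_M$ and $u_M$ be the iterated predictors of the window averages $\bar\xi^n_M$ and $\bar\xi_M$.*

*(i) For each $M$, $u_M^n(v)\to u_M(v)$ whenever $\mathbb P[V_0=v]>0$.*

*(ii) For each $\gamma>0$ there is $\ell_0$ such that, for all large $n$ and all $|M|\ge\ell_0$, both $u_M^n(V_0^n)$ and $\bar\xi^n_M$ are within $\gamma$ of $\mathbb E\xi_0$ in $L^2$.*

*Proof.* Transition probabilities and cell means converge on the cells of positive limiting probability, and the limiting chain never leaves these cells. This gives (i).

By the ergodic theorem and irreducibility, for some $h$ the bounds in (ii) hold in the limit for $M=\{1,\dots,h\}$, with $\gamma/3$. They hold with $\gamma/2$ for large $n$. Stationarity and contraction extend them to every window of length $h$. Cutting a window of length $\ell$ into such pieces adds at most $2h/\ell$. ∎

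Only finitely many $\delta$-windows have length below $\ell_0$. So, in the next two proofs, convergence of the errors for each window implies convergence uniformly over $\delta$-windows.

**Proof of Proposition 3.2.** Take a stack partition from Theorem 2.1 with accuracy $\varepsilon/2$. Let $\lambda:[0,1)\to\mathcal L$ be a step function that carries Lebesgue measure to the law of $L_0$. Run the recursion with

$$L_t^n=\lambda(nY_{t,1}\bmod1),$$

where $Y_{t,1}$ is the first coordinate of $Y_t$. By the Riemann–Lebesgue lemma, for a bounded function $\xi$ of finitely many observations, a finite set $\mathcal T$ and any function $\chi$,

$$\mathbb E\big[\xi\,\chi((L^n_t)_{t\in\mathcal T})\big]\to\mathbb E\xi\cdot\mathbb E\chi((L_t)_{t\in\mathcal T}).$$

If $0\notin\mathcal T$, the same holds conditionally on $Y_0$.

For large $n$ the largest level has positive probability, so by ergodicity the stationary solution $V^n$ exists. Outside an event of arbitrarily small limiting probability, $V_t^n$ is a fixed function of finitely many pairs $(Y_s,L_s^n)$. Hence Lemma A.4 applies to $(V^n_t,g(Y_t))$. Moreover,

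$$a_v^n=\mathbb E[\bar g_M1_{[V^n_{-1}=v]}\mid Y_0]\qquad\text{and}\qquad\pi_v^n=\mathbb P[V^n_{-1}=v\mid Y_0]$$

converge in $L^1$ to their counterparts for $V$. The squared error for $M$ equals

$$\mathbb E[u_M^n(V_0^n)^2]-2\,\mathbb E[u_M^n(V_0^n)\bar g_M]+\mathbb E\sum_v(a_v^n)^2/\pi_v^n,$$

with $0/0=0$. It converges to $\operatorname{err}_M(g)^2$, because $a^2/\pi$ is Lipschitz on $\{|a|\le\pi\}$. A large $n$ gives the claim. ∎

**Proof of Theorem 4.1.** For each $\Phi_k$, the computed stacks eventually coincide with the stationary ones. The process $(V_t,X_t,g(Y_t))$ is ergodic, being a factor of the product of an ergodic and an i.i.d. process. Almost surely, the circular empirical processes therefore converge to it in finite-dimensional distribution, for all $k$.

By Lemma A.4, for each $k$ and uniformly over $\delta$-windows,

$$\hat\Delta_M\to\Delta_M,\qquad\|M(\hat\Pi)\hat Bg-M(\Pi)Bg\|\to0 .$$

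For the second limit, we also use that the empirical and true probabilities of each cell of positive probability have ratio tending to one.

Conditioning on $(V_0,X_0)$ shows that $\Delta_M\le\operatorname{err}_M(g)$. By Theorem 2.1, some $\Phi_{k_0}$ thus has $\sup_M\Delta_M\le\varepsilon$, and it eventually passes the test in Step 3. Every $\Phi_k$ with $k<k_0$ and $\sup_M\Delta_M>2\varepsilon$ eventually fails that test. The selected partition therefore eventually lies in a finite set on which $\sup_M\Delta_M\le2\varepsilon$, and the second limit completes the proof. ∎
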